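# Inequality Systems and Minimax Theorems with a Fixed Tolerance

Claude

*Autonomous unpublished manuscript*

*The Fuchssteiner–König minimax theorem assumes a convex-like and a concave-like condition, each up to an arbitrarily small error. We study what remains when the two errors are fixed. If both underlying sets have at most $N$ points, the largest minimax gap is asymptotic to an explicit multiple of $\log\log N$. If only the set of unknowns is restricted, to $m$ points, the largest gap is asymptotic to an explicit multiple of $\log m$, and this multiple does not depend on the error in the concave-like condition. No bound on the values of the function is assumed.*

Pomerol [14] bases the consistency theory of inequality systems on minimax theorems. His conditions (K1) and (K2) ask that weighted averages be dominated up to *every* $\varepsilon>0$. On a compact set, and for lower semicontinuous inequalities, they ensure that a system is consistent as soon as each inequality is [14, Theorem 2.2 and Corollary 2.7]. We determine how much is lost, in terms of the size of the system, when the conditions hold for just one $\varepsilon$.

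The results are stated in Section I, and Section II recalls the classical rounding estimate. Sections III and IV compare a system with its convexification, first when one set is finite and then when both are. The last section gives the examples showing that these comparisons are sharp.

## I. Inequality Systems with a Fixed Tolerance

Let $C$ and $D$ be nonempty sets, $D$ finite, and let $f:C\times D\to\mathbb R$. Fix positive numbers $\mu,\nu,\alpha,\beta,\delta,\eta$ with $\mu+\nu=\alpha+\beta=1$. We consider the conditions

$$\forall y_1,y_2\in D\ \ \exists y_3\in D\ \ \forall x\in C\quad f(x,y_3)\le \mu f(x,y_1)+\nu f(x,y_2)+\delta,\tag{K1$_\delta$}$$

$$\forall x_1,x_2\in C\ \ \exists x_3\in C\ \ \forall y\in D\quad \alpha f(x_1,y)+\beta f(x_2,y)\le f(x_3,y)+\eta,\tag{K2$_\eta$}$$

$$\forall x\in C\ \ \exists y\in D\quad f(x,y)\le0.\tag{A1}$$

Let $G(m,n)$ be the least $\gamma$ such that, whenever $|D|\le m$ and $|C|\le n$, these three conditions imply

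$$\exists y\in D\ \ \forall x\in C\quad f(x,y)\le\gamma.\tag{1}$$

We write $n=\infty$ when $C$ is unrestricted. Equivalently, $G(m,n)$ is the supremum of $\overline v-\underline v$ over the functions satisfying (K1$_\delta$) and (K2$_\eta$) with $\underline v$ finite, where

$$\overline v=\min_{y\in D}\sup_{x\in C}f(x,y),\qquad \underline v=\sup_{x\in C}\min_{y\in D}f(x,y).$$

We write $\log$ for the logarithm to base 2, and set

$$H(u)=-u\log u-(1-u)\log(1-u),\qquad \sigma=\frac{\delta}{H(\mu)},\qquad \tau=\frac{\eta}{H(\alpha)}.$$

The constants implied by $O(\cdot)$ depend only on $\mu,\alpha,\delta,\eta$.

**THEOREM 1.1.** *For $N\ge16$,*

$$G(N,N)\ge(\sigma+\tau)(\log\log N-\log\log\log N)-O(1),$$

$$G(N,N)\le(\sigma+\tau)(\log\log N+4\log\log\log N)+O(1).$$

**THEOREM 1.2.** *For $m$ finite and $16\le m\le n\le\infty$,*

$$G(m,n)=\sigma\min\{\log m,\ \log\log n\}+O(\log\log m).$$

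*In particular $G(m,\infty)\sim\sigma\log m$ for every fixed $\eta$.*

Multiplying $\delta$ and $\eta$ by a common factor multiplies $G$ by that factor. This gives the size of the smallest counterexamples.

**COROLLARY 1.3.** *Let $\mu=\alpha=1/2$ and $\delta=\eta=\varepsilon$. Consider the systems which satisfy the three conditions above but not (1) with $\gamma=1$. As $\varepsilon\to0$, the least value $N$ of $\max(|C|,|D|)$ satisfies $\log\log N\sim1/(2\varepsilon)$, and the least value $m$ of $|D|$ satisfies $\log m\sim1/\varepsilon$.*

*Remark* 1.4. The exact minimax theorems are due to Ky Fan [7], König [12], and Fuchssteiner and König [8]. Later weakenings with exact conclusions may be found in [2, 15].

The closest quantitative results known to us are of two kinds. The Hyers–Ulam theorem [11], in the logarithmic forms of Cholewa [4] and of Dilworth, Howard and Roberts [5, 6], gives $G(m,n)=O(\log\min(m,n))$. The entropy examples of [5] show that its dependence on the *dimension* is sharp. The sampling theorems of Althöfer [1] and of Lipton and Young [13] lead to a doubly logarithmic bound, but with an additional term which grows with the oscillation of $f$.

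Theorem 1.1 has no such term, and it depends on the interaction of the two conditions. Under (K1$_\delta$) alone, $\overline v$ can exceed the value of the convexified problem by $(\sigma-o(1))\log N$; see Remark 5.2.

## II. Rounding of Convex Combinations

All measures are nonnegative and finitely supported. We denote the mass of a measure $a$ by $|a|$, the unit mass at $y$ by $[y]$, and the probability measures on $C$ by $P(C)$. The function $f$ is extended bilinearly to measures. The value of the convexified problem is

$$v=\sup_{q\in P(C)}\min_{y\in D}f(q,y),$$

so that $\underline v\le v\le\overline v$. *Transposition* means replacing $f$ by $(y,x)\mapsto-f(x,y)$. It exchanges the two conditions, and $\sigma$ with $\tau$.

For $u\in\,]0,1[$ put $u_0=\min(u,1-u)$ and $c_u=\log(1/u_0)+H(u)/u_0$. Throughout the paper, $c=\max(c_\mu,c_\alpha)$.

**LEMMA 2.1.** *Assume (K1$_\delta$), with at least one of $C,D$ finite. If $p\in P(D)$ has at most $r$ atoms, then there is $y\in D$ such that*

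$$\forall x\in C\quad f(x,y)\le f(x,p)+\sigma(\log r+c).$$

*Proof.* We may suppose that $C$ is finite. Indeed, if $D$ is finite and every $y$ fails, then every $y$ already fails on one common finite subset of $C$.

Cut $[0,1[$ at no more than $r-1$ points into blocks whose lengths are the weights of $p$. Call *nodes* the intervals obtained from $[0,1[$ by repeated splitting in the ratio $\mu:\nu$. Fix a depth $j$, and split every node of depth less than $j$ which has a cut point in its interior. Label each resulting leaf $I$ by the atom $y_I$ whose block contains the left end of $I$. Applying (K1$_\delta$) from the leaves to the root gives $y$ with

$$f(x,y)\le\sum_{I\text{ leaf}}|I|\,f(x,y_I)+\delta\sum_{I\text{ split}}|I|.$$

As $j\to\infty$, the first sum tends to $f(x,p)$, uniformly on $C$.

Splitting a node $I$ raises the entropy of the partition by $|I|H(\mu)$. If all nodes longer than $1/r$ are split, all pieces have length at least $\mu_0/r$. These nodes therefore have total length at most $\log(r/\mu_0)/H(\mu)$. The other nodes containing a given cut point have total length at most $1/(r\mu_0)$, by a geometric series. Thus the second term is at most

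$$\sigma\log(r/\mu_0)+\delta\,\frac{r-1}{r\mu_0}<\sigma(\log r+c),$$

and a large $j$ gives the result. Q.E.D.

**COROLLARY 2.2.** *If $|D|\le m$ and (K1$_\delta$) holds, then $\overline v\le v+\sigma(\log m+c)$.*

*Proof.* For each finite $C_0\subset C$, von Neumann's theorem gives $p\in P(D)$ with $f(\cdot,p)\le v$ on $C_0$. Round $p$ by Lemma 2.1. Since $D$ is finite, one point $y$ serves for all $C_0$. Q.E.D.

*Remark* 2.3. Lemma 2.1 is a form of the Hyers–Ulam estimate, and we claim no novelty for it. Weighted trees are used for this purpose in [6]. The subdivision is the interval algorithm of Han and Hoshi [10].

## III. Convexification I: One Finite Set

We show that (K1$_\delta$), a condition on $D$, allows almost all of a multiplier on $C$ to be concentrated on very few points.

**THEOREM 3.1.** *Assume (K1$_\delta$), and let $L\ge\log(8|D|)$ be an integer. For every $q\in P(C)$ there is $q'\in P(C)$, with at most $3\cdot2^{12}L^6$ atoms, such that*

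$$\min_{y\in D}f\big((1-L^{-1})q'+L^{-1}q,\ y\big)\ge\min_{y\in D}f(q,y)-c'\sigma\log L,\tag{2}$$

*where $c'$ depends only on $c$.*

*Proof.* Put $s=64L^2$ and $r=3L^2s^2$. Let $X$ be the support of $q$ and $g=f(q,\cdot)$. Adding a constant to $f$, we suppose that $\min g=0$. Let $-K_0$ be the maximum of the left side of (2) over the $q'\in P(X)$ with at most $r$ atoms. Set

$$K=K_0-\sigma(\log(r+1)+c),\qquad k=\sigma(\log s+c).$$

It suffices to prove that $K\le32k$, and we may assume $K>0$.

*Step 1: points which satisfy most inequalities.* Let

$$S_y=\{x\in X:\ f(x,y)\le-K-g(y)/L\}.$$

Given at most $r$ points of $X$, von Neumann's theorem yields $p\in P(D)$ such that

$$(1-L^{-1})f(x,p)+L^{-1}f(q,p)\le-K_0$$

at each of them. By Carathéodory's theorem we may take $p$ with at most $r+1$ atoms. Lemma 2.1 then shows that the given points lie in a common $S_y$.

Consequently $\sum_yw(S_y)^r\ge1$ for every $w\in P(X)$, and some $y$ has $w(S_y)\ge|D|^{-1/r}\ge1-L/r$. By homogeneity, for every measure $w$ on $X$,

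$$\exists y\in D\quad w(X\setminus S_y)\le\frac{|w|}{3Ls^2}.\tag{3}$$

*Step 2: nearly disjoint positive parts.* We choose $y_1,\dots,y_s$ successively, together with

$$\lambda_j=\int f(\cdot,y_j)^-\,dq,\qquad u_j=f(\cdot,y_j)/\lambda_j,$$

in such a way that

$$\lambda_j\ge K/2,\qquad \int u_j^-\,dq=1,\qquad\int u_j^+\,dq\le3L.\tag{4}$$

At stage $j$ the measure $w_j=(1+\sum_{i<j}u_i^+)\,q$ has mass at most $3Ls$. By (3) there is $y_j$ with $w_j(X\setminus S_{y_j})\le1/s$. In particular $q(S_{y_j})\ge1/2$, whence $\lambda_j\ge(K+g(y_j)/L)/2$. Since $\int u_j^+dq=1+g(y_j)/\lambda_j$, we obtain (4).

Let $X_j$ be the set of $x\in X$ for which $j$ is the last index with $u_j(x)>0$. These sets are disjoint, and $X_j\subset X\setminus S_{y_j}$. Hence the function

$$e=\sum_j1_{X_j}\sum_{i<j}u_i^+$$

satisfies $\int e\,dq\le1$. For $A\subset\{1,\dots,s\}$ write

$$X_A=\bigcup_{j\in A}X_j,\qquad U_A=\sum_{j\in A}u_j,\qquad W_A=\sum_{j\in A}\lambda_j^{-1}\le\frac{2s}K.$$

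The definitions give

$$U_A\le e-\sum_{i\in A}u_i^-\ \text{ on }X\setminus X_A,\qquad U_A\le e+u_j^+\ \text{ on }X_j.\tag{5}$$

*Step 3: many combinations have the same rounding.* Put

$$\Phi(A)=\sum_{i\in A}\int_{X\setminus X_A}u_i^-\,dq\in[0,s].$$

A point where $u_i^->0$ lies in at most one $X_j$, and then $j\ne i$. The mean of $\Phi$ over all $A$ is therefore at least $s/4$. It follows that at least $2^s/8$ sets $A$ satisfy $\Phi(A)\ge s/8$. For each of them Lemma 2.1 gives $y_A\in D$ with

$$f(\cdot,y_A)-k\le U_A/W_A.$$

Some family $\mathcal A$ of at least $2^{s-L}$ of these sets has a common $y_A=y$. Its intersection $J$ has at most $L$ elements.

Choose $B\in\mathcal A$ with $W_B$ minimal. We claim that, on $X$,

$$W_B\,(f(\cdot,y)-k)\le e+\sum_{j\in J}u_j^+-1_{X\setminus X_B}\sum_{i\in B}u_i^-.\tag{6}$$

On $X\setminus X_B$, and on $X_j$ for $j\in J$, this follows from (5) with $A=B$. If $j\in B\setminus J$, take $A\in\mathcal A$ with $j\notin A$. On $X_j$ we then have $f(\cdot,y)-k\le e/W_A\le e/W_B$. This proves (6).

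Integrating (6) and using $g(y)\ge0$, we find

$$-kW_B\le1+3L^2-s/8\le-s/16.$$

As $W_B\le2s/K$, we conclude that $K\le32k$. Q.E.D.

**COROLLARY 3.2.** *Assume (K1$_\delta$) and (K2$_\eta$), with $|D|\le m$, $m\ge16$, and $C$ arbitrary. Then $v\le\underline v+O(\log\log m)$.*

*Proof.* Let $L=\lceil\log(8m)\rceil$ and $q\in P(C)$. Carathéodory's theorem and the transposed Lemma 2.1 give $x_0\in C$ with $f(x_0,\cdot)\ge f(q,\cdot)-\tau(L+c)$. In (2) we may therefore replace $L^{-1}q$ by $L^{-1}[x_0]$, with a loss $O(1)$. The resulting measure has $O(L^6)$ atoms. Rounding it gives $x\in C$ with

$$\min_yf(x,y)\ge\min_yf(q,y)-O(\log L).\qquad\text{Q.E.D.}$$

*Remark* 3.3. The counting which leads to (3) is the "Occam's razor" argument of [3]. It controls the measure of the violated inequalities. Steps 2 and 3 are needed because the violations may be arbitrarily large.

## IV. Convexification II: Two Finite Sets

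**THEOREM 4.1.** *Assume (K1$_\delta$) and (K2$_\eta$), with $|C|,|D|\le N$ and $N\ge16$. Then*

$$\overline v\le v+\sigma(\log\log N+4\log\log\log N)+O(1).$$

We keep these assumptions throughout the section, normalize $v=0$, and put

$$L=\lceil\log(8N)\rceil,\qquad\ell=\lceil\log L\rceil,\qquad M(a)=\max_{x\in C}f(x,a).$$

The function $M$ is sublinear on the measures on $D$. It is nonnegative because $v=0$.

We say that a measure $a$ on $D$ *has cost* $\kappa$ if

$$\exists y\in D\ \ \forall x\in C\quad |a|\,(f(x,y)-\kappa)\le f(x,a).\tag{7}$$

For fixed $y$ and $\kappa$, the measures satisfying these inequalities form a convex cone. By Lemma 2.1, a measure with at most $r$ atoms has cost $\sigma(\log r+c)$. The same lemma shows that a nonzero sum of measures $a_1,\dots,a_T$, of respective costs $\kappa_j$, has cost

$$\frac{\sum_j|a_j|\kappa_j}{\sum_j|a_j|}+\sigma(\log T+c).\tag{8}$$

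We seek a measure of mass at least 1 on which $M$ is $O(1)$ and whose cost is about $\sigma\log L$. All probability spaces below are finite.

**LEMMA 4.2.** *There is a random $z\in P(D)$, always with $O(L^6)$ atoms, such that $\mathbb EM(z)=O(\ell)$ and $M(\mathbb Ez)=O(1)$.*

*Proof.* Take $p^*\in P(D)$ with $M(p^*)=0$, and $y_0\in D$ with $f(\cdot,y_0)\le f(\cdot,p^*)+\sigma(L+c)$. For $q\in P(C)$ the function

$$f_q(x,y)=\ell^{-1}f(x,y)+(1-\ell^{-1})f(q,y)$$

satisfies (K2$_{\eta/\ell}$), and $f_q(\cdot,p^*)\le0$. Apply the transposed Theorem 3.1 to $f_q$ and $p^*$. The loss is at most $c'(\tau/\ell)\log L=O(1)$. Replacing the term $L^{-1}p^*$ by $L^{-1}[y_0]$, we obtain $z_q\in P(D)$, with $O(L^6)$ atoms, such that

$$\ell^{-1}M(z_q)+(1-\ell^{-1})f(q,z_q)<c_1,$$

where $c_1=O(1)$ does not depend on $q$.

With $z_q$ fixed, this inequality persists in a neighborhood of $q$. Since $P(C)$ is compact, finitely many $z_q$ suffice. Von Neumann's theorem gives a random choice $z$ among them with

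$$\ell^{-1}\,\mathbb EM(z)+(1-\ell^{-1})M(\mathbb Ez)\le c_1.$$

Both terms are nonnegative and $\ell\ge2$, so the lemma follows. Q.E.D.

Given random points $Y_1,\dots,Y_r$ of $D$ and $I\subset\{1,\dots,r\}$, we write

$$a_I=\frac1r\sum_{i\in I}[Y_i].$$

The function $M$ may be very large at such an empirical measure. The next lemma repairs this by discarding a few points and adding mass.

**LEMMA 4.3.** *Let $Y_1,\dots,Y_r$ be independent, with laws $z_1,\dots,z_r$. Suppose that $\bar z=r^{-1}\sum z_i$ has at most $t$ atoms, and put*

$$\rho=M(\bar z)+\tau(\log(t+1)+c).$$

*There are a random set $J\subset\{1,\dots,r\}$ and a random measure $w\ge a_J$ with*

$$\mathbb E(r-|J|)\le14L,\qquad\mathbb E|w|\le14,\qquad\mathbb EM(w)\le14\rho.$$

*Proof.* Let $D_0$ be the support of $\bar z$. For each outcome, minimize

$$\sum_i(1-u_i)+\frac L\rho\big(M(w_0)+\rho|w_0|\big)\tag{9}$$

over $u\in[0,1]^r$ and the measures $w_0$ on $D_0$ with $w_0\ge r^{-1}\sum u_i[Y_i]$. This is a feasible linear program whose objective is nonnegative. Write $g_q=f(q,\cdot)+\rho$. By duality, the value of the program is

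$$\Psi=\max\Big\{\sum_i\min\Big(1,\frac{L\,g_q(Y_i)}{r\rho}\Big):\ q\in P(C),\ g_q\ge0\text{ on }D_0\Big\}.$$

For any such $q$, Carathéodory's theorem in $\mathbb R^{D_0}$ and the transposed Lemma 2.1 give $x\in C$ with $f(x,\cdot)+2\rho\ge g_q$ on $D_0$. Hence

$$\Psi\le\max_{x\in C_0}\sum_i\varphi_x(Y_i),\qquad\varphi_x=\min\Big(1,\frac{L(f(x,\cdot)+2\rho)}{r\rho}\Big),$$

where $C_0$ is the nonrandom set of those $x$ for which $f(x,\cdot)+2\rho\ge0$ on $D_0$.

For $x\in C_0$ we have $0\le\varphi_x\le1$ on $D_0$. Also $\sum_i\mathbb E\varphi_x(Y_i)\le3L$, because $f(x,\bar z)\le\rho$. Independence and the inequality $\exp u\le1+2u$ on $[0,1]$ give

$$\mathbb E\Psi\le\ln\sum_{x\in C_0}\mathbb E\exp\sum_i\varphi_x(Y_i)\le\ln N+6L\le7L.$$

Take a minimizer of (9), and set $J=\{i:u_i\ge1/2\}$ and $w=2w_0$. All three terms of (9) are nonnegative, so the three estimates follow. Q.E.D.

**LEMMA 4.4.** *Let $Y_1,\dots,Y_r$ be random points of $D$, $J$ a random subset of $\{1,\dots,r\}$, and $b$ a measure on $D$. Assume that for every set $S$ of indices and all points $(y_i)_{i\in S}$,*

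$$\Pr\big(S\subset J\text{ and }Y_i=y_i\ \ \forall i\in S\big)\le\prod_{i\in S}b(y_i).\tag{10}$$

*Then, for $0<\varepsilon\le1$, there are a random set $I\subset J$ and a random measure $a$ of cost $\sigma(\log r+c)$ such that*

$$a\le(1+\varepsilon)b+a_I,\qquad\mathbb E|a|=\mathbb E|J|/r,\qquad\mathbb E|I|\le2L/\varepsilon.$$

*Proof.* Discard the outcomes of probability zero. For each outcome choose $y$ satisfying (7) for $a_J$ and $\kappa=\sigma(\log r+c)$. This partitions the probability space into events $\Omega_y$.

We divide each $\Omega_y$ into cells. Let $\Omega'\neq\varnothing$ be its part not yet assigned to a cell, and denote by $E$ the event in (10). Among the choices of $S$ and $(y_i)$ for which

$$\Pr(E\mid\Omega')\ge(1+\varepsilon)^{|S|}\prod_{i\in S}b(y_i)>0,\tag{11}$$

take one with $|S|$ maximal. The empty set is admissible. The next cell is $\Omega'\cap E$. On this cell we put $I=S$, and we let $a$ be the conditional expectation of $a_J$ given the cell.

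Since $y$ is constant on the cell, $a$ has cost $\kappa$. Clearly $\mathbb E|a|=\mathbb E|J|/r$. For $i\notin S$ and $y'\in D$,

$$\Pr(i\in J,\ Y_i=y'\mid\Omega'\cap E)\le(1+\varepsilon)b(y').$$

This follows from maximality if $b(y')>0$, and from (10) otherwise. Summing over $i$ gives $a\le(1+\varepsilon)b+a_I$.

Finally, (10) and (11) imply $|S|\ln(1+\varepsilon)\le\ln(1/\Pr\Omega')$. Summing over the cells in the order of their removal, we get

$$\ln(1+\varepsilon)\,\mathbb E|I|\le\sum_{y\in D}\int_0^{\Pr\Omega_y}\ln\frac1u\,du\le1+\ln N\le L.$$

Since $\ln(1+\varepsilon)\ge\varepsilon/2$, the proof is complete. Q.E.D.

*Remark* 4.5. The cells above form the density-restoring partition used by Göös, Pitassi and Watson [9] in communication complexity. We apply it repeatedly to a single sample. The exceptional sets $I$ are then disjoint, and one measure $w$ from Lemma 4.3 dominates all of them together.

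**LEMMA 4.6.** *Let $z\in P(D)$ be random, always with at most $s$ atoms. Let $b\le\mathbb Ez$ be a measure, $T\ge1$ an integer, and $r=16LT^3$. There are measures $a,b',w$ such that*

$$(1+T^{-1})b+T^{-1}w=a+b',$$

*$a$ has cost $\sigma(\log(16LT^4)+2c)$, and*

$$|a|\le2|b|+\frac1T,\qquad|b'|\le\frac{48}T,\qquad M(w)\le42\big(\mathbb EM(z)+\tau(\log(rs+1)+c)\big).$$

*Proof.* Put $p=\mathbb Ez$. Draw independent copies $z_1,\dots,z_r$ of $z$, and then independent points $Y_i$ with laws $z_i$. Unconditionally, the $Y_i$ are independent with law $p$. Apply Lemma 4.3 conditionally on the $z_i$, with $t=rs$, to obtain $J$ and $w$. By convexity, $\mathbb EM(\bar z)\le\mathbb EM(z)$.

Mark each index $i$ independently with probability $b(Y_i)/p(Y_i)$, and let $J_1$ consist of the marked indices of $J$. Then $\mathbb E|J_1|\ge r|b|-14L$, and (10) holds for $J_1$ and for every random subset of it.

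For $j=1,\dots,T$, apply Lemma 4.4 to $J_j$ with $\varepsilon=1/T$. Call the results $I_j$ and $a^{(j)}$, and set $J_{j+1}=J_j\setminus I_j$. By (8), the measure $a=T^{-1}\sum_ja^{(j)}$ has the stated cost. The $I_j$ are disjoint subsets of $J$, so

$$a\le(1+T^{-1})b+T^{-1}a_J\le(1+T^{-1})b+T^{-1}w.$$

This gives the bound on $|a|$, and defines $b'\ge0$ as the difference of the two extreme terms.

We have $\mathbb E|J_j|\ge r|b|-14L-2LT^2$, whence $\mathbb E|a|\ge|b|-1/T$. Since $|b|\le1$ and $\mathbb E|w|\le14$, it follows that $\mathbb E|b'|\le16/T$. By Markov's inequality there is an outcome at which neither $|b'|$ nor $M(w)$ exceeds three times its expectation. Q.E.D.

*Proof of Theorem* 4.1. Apply Lemma 4.6 to the $z$ of Lemma 4.2, with $b=\mathbb Ez$ and $T=\ell$. Here $M(w)=O(\ell)$. The measure $(1+\ell^{-1})b+\ell^{-1}w$ therefore has mass at least 1, and $M$ is $O(1)$ on it. After normalization it becomes $p_1=a_1+b_1\in P(D)$, where

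$$M(p_1)=O(1),\qquad|b_1|\le48/\ell,$$

and $a_1$ has cost $\kappa_1=\sigma(\log(16L\ell^4)+2c)$.

Apply Lemma 4.6 again, with $z$ constantly equal to $p_1$, and with $s=N$, $b=b_1$, $T=L$. Call the results $a_2,b_2,w_2$. Now $M(w_2)=O(L)$, so the measure

$$p_2=(1+L^{-1})p_1+L^{-1}w_2=(1+L^{-1})a_1+a_2+b_2$$

satisfies $|p_2|\ge1$ and $M(p_2)=O(1)$.

The measure $a_2$ has mass $O(1/\ell)$ and cost $O(\ell)$. The measure $b_2$ has mass $O(1/L)$, and it has cost $O(L)$ because it has at most $N$ atoms. By (8), $p_2$ has cost $\kappa_1+O(1)$. Hence

$$\overline v\le\frac{M(p_2)}{|p_2|}+\kappa_1+O(1)=\sigma(\log L+4\log\ell)+O(1).\qquad\text{Q.E.D.}$$

## V. Examples and Sharpness

All the lower bounds come from one system. A point of $D$ records only one component of the average which it dominates, and this keeps $D$ small.

**EXAMPLE 5.1.** Let $d\ge2$ be an integer and $t=2^d$. Let $C_d$ consist of the probability vectors in $\mathbb R^t$ whose coordinates are multiples of $t^{-2}$, and let

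$$D_d=\{(i,k):\ 1\le i\le t,\ \ k\in d^{-1}\mathbb Z,\ \ 0\le k<d\}\cup\{\omega\}.$$

Thus $|C_d|\le2^{3dt}$ and $|D_d|=d^2t+1$. Define

$$F(x,(i,k))=k+2^{d-k}x_i,\qquad F(x,\omega)=d.$$

*For all weights $\mu$ and $\alpha$, the function $F$ satisfies (K1) with tolerance $H(\mu)+1/d$ and (K2) with tolerance $1/t$. Moreover $\underline v(F)\le1$ and $\overline v(F)\ge d$.*

*Proof.* Call $k$ the level of $(i,k)$, and $d$ the level of $\omega$. Then $F(\cdot,y)$ is everywhere at least the level of $y$. Let $y_1,y_2$ have levels $k_1,k_2$, and let $k$ be the least multiple of $1/d$ which is at least

$$\min\{k_1+\log(1/\mu),\ k_2+\log(1/\nu)\}.$$

A minimum does not exceed a weighted average, so

$$k\le\mu k_1+\nu k_2+H(\mu)+1/d.$$

If $k\ge d$, take $y_3=\omega$. Otherwise suppose, by symmetry, that the first term gives the minimum. Then $y_1=(i,k_1)$ for some $i$, and $2^{d-k}\le\mu2^{d-k_1}$. The point $y_3=(i,k)$ satisfies the required inequality.

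The function $F$ is affine in $x$ and $t$-Lipschitz for the sup norm. Every probability vector lies within $t^{-2}$ of $C_d$ in that norm. This gives (K2).

Every $x$ has a coordinate $x_i\le1/t$, and then $F(x,(i,0))\le1$. At the $i$th unit vector, $F(\cdot,(i,k))$ equals $k+2^{d-k}\ge d$. Q.E.D.

*Proof of Theorem* 1.1. The upper bound is the sum of Theorem 4.1 and its transposed form.

For the lower bound, take $C=C_d\times D_d$, $D=D_d\times C_d$, and

$$f\big((x,y'),(y,x')\big)=\theta\big(\sigma F(x,y)-\tau F(x',y')\big).$$

By Example 5.1 the two conditions hold with the tolerances

$$\theta(\delta+\sigma/d+\tau/t)\qquad\text{and}\qquad\theta(\eta+\tau/d+\sigma/t).$$

A suitable positive $\theta=1-O(1/d)$ makes these at most $\delta$ and $\eta$. The variables separate, so $\overline v\ge\theta(\sigma d-\tau)$ and $\underline v\le\theta(\sigma-\tau d)$. The gap is thus at least $(\sigma+\tau)d-O(1)$.

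Both sets have at most $2^{4d2^d}$ points. For large $N$ we may therefore take $d=\lfloor\log\log N-\log\log\log N\rfloor-2$. For bounded $N$ it is enough that $G\ge0$. Q.E.D.

*Proof of Theorem* 1.2. Put $\lambda=\min\{\log m,\log\log n\}$, and note that $\log\lambda\le\log\log m$. We have

$$\overline v\le v+\sigma\lambda+O(\log\lambda),$$

by Corollary 2.2 if $\lambda=\log m$, and by Theorem 4.1 with $N=n$ otherwise. Adding Corollary 3.2 gives the upper bound.

For the lower bound we may suppose that $\lambda$ is large. We can choose $d=\lambda-O(\log\lambda)$ with $|D_d|\le m$ and $|C_d|\le n$. The function $\delta F/(H(\mu)+1/d)$ satisfies (K1$_\delta$), and it satisfies (K2$_\eta$) as soon as $\sigma2^{-d}\le\eta$. Its gap is at least $\sigma d-O(1)$. Hence

$$G(m,n)\ge\sigma\lambda-O(\log\lambda),\tag{12}$$

as required. Q.E.D.

*Remark* 5.2. Although $\eta$ enters Theorem 4.1 only through the term $O(1)$, condition (K2$_\eta$) cannot be omitted there. In the last example keep only the $t$ unit vectors of $C_d$. Both sets then have at most $N=d^22^d+1$ points, and (K1$_\delta$) still holds. We still have $\overline v\ge\sigma d-O(1)$, while the uniform measure on the points $(i,0)$ gives $v\le\sigma$. Thus

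$$\overline v-v\ge\sigma\log N-O(\log\log N).$$

*Remark* 5.3. Theorem 1.2 and (12) show that $G(m,n)$ has the order $\min\{\log m,\log\log n\}$ for all large $m\le n$. The leading coefficient is $\sigma+\tau$ when $\log\log n\sim\log\log m$, by Theorem 1.1 and monotonicity. It is $\sigma$ when $\log\log n/\log\log m\to\infty$. We have not determined the coefficient when this ratio tends to a finite limit greater than 1.
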